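# Estimating the Importance Weighted Score Matching Loss at the Minimax Rate for Arbitrary Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion sampler for an unnormalized density must be assessed without samples from its target. Wang et al. (2025) estimate its score matching loss by importance weighting. For energies with bounded Lipschitz gradient, their main bound gives mean squared error $O(n^{-1/2})$ from $n$ energy evaluations. We determine the optimal error. Suppose that the score error is at most $b$ and the importance weights have second moment at most $V$. In dimension $d$ and at noise level $\sigma$, we construct an estimator that uses $n$ energy values on average and has mean squared error

$$O\Big(b^2\Big(b^2+\frac{d+\log(n/V)}{\sigma^2}\Big)\frac Vn\Big).$$

The constant is absolute, and the energy needs no regularity. For large $n$, a matching lower bound holds for all adaptive algorithms, so the logarithm is necessary. For bounded gradients the logarithm disappears, and both bias and mean squared error are $O(V/n)$. Our guarantee also covers finite replay buffers, for which we show that $V$ is infinite.

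## 1 Introduction

Many problems in statistical physics and Bayesian inference specify a distribution $\pi\propto e^{-E}$ only through its energy. Diffusion samplers approach such a distribution by learning the scores of its Gaussian smoothings [2]. The squared score error, averaged under the smoothed target, controls the forward KL divergence [3]. Its value therefore indicates whether a sampler covers all modes.

This value is hard to compute, because both the averaging distribution and the true score are unknown. Wang et al. [1] draw $S$ points from a replay buffer proposal and spend $L$ energy evaluations at each point to estimate a weight and a score. Their main result [1, Proposition 3] bounds the bias by $O(S^{-1}+L^{-1/2})$ and the mean squared error (MSE) by $O(S^{-1}+L^{-1})$.

Three difficulties remain. With $n=SL$ evaluations, the MSE bound is at best of order $n^{-1/2}$. The analysis uses a bounded energy gradient, which excludes Gaussian mixtures, double wells and Lennard-Jones clusters. It also requires a finite second moment of the weights, which fails for every finite buffer.

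In this work we address all three. Our estimator resamples a small number of weighted points and repeatedly doubles the inner sample at each of them. The observed weights decide when to stop, in a way that cancels the inner bias exactly. We prove bias and MSE bounds with absolute constants, and we show that no algorithm improves the MSE rate.

## 2 Background

**Problem Setup.** Let $\pi=e^{-E}/Z$ be a density on $\mathbb R^d$, where $E$ is measurable and finite almost everywhere and $Z$ is unknown. Fix a time $t$ of a variance exploding diffusion, with noise level $\sigma>0$. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$, and let $p_t=\pi*\varphi$. For a model $s=s_\theta(\cdot,t)$, we wish to estimate

$$L^*=\mathbb E_{x\sim p_t}\|s(x)-\nabla\log p_t(x)\|^2 .$$

Assumption A2 of [1] is

$$\sup_x\|s(x)-\nabla\log p_t(x)\|\le b. \tag{1}$$

**Importance Sampling.** The proposal is $q=p_0^{\mathcal B}*\varphi$, where the buffer law $p_0^{\mathcal B}$ is any probability measure. We assume that $q$ can be sampled and evaluated. Draw $x\sim q$ and $y\sim\mathcal N(x,\sigma^2I)$, and put

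$$W=\pi(y)/q(x),\qquad V=\mathbb EW^2 .$$

Then $\mathbb EW=1$, and weighting by $W$ gives $(x,y)$ the density $\pi(y)\varphi(x-y)$. Differentiating the convolution gives

$$\mathbb E[W\mid x]=\frac{p_t(x)}{q(x)},\qquad \mathbb E[Wg\mid x]=\frac{p_t(x)}{q(x)}\nabla\log p_t(x) \tag{2}$$

for $g=(y-x)/\sigma^2$ [5]. The same holds for $g=-\nabla E(y)$ when $E$ is $C^1$ with bounded gradient [2, 6].

**The Existing Estimator.** From $L$ independent draws $y_i$ at $x$, form

$$\tilde w=\frac1L\sum_iW_i,\qquad S_L=-\frac{\sum_iW_i\nabla E(y_i)}{\sum_iW_i}.$$

The estimator $L_{\rm SNIS}$ of [1] is the $\tilde w$-weighted average of $\|s(x)-S_L\|^2$ over $S$ independent points. We take the version in which the weight and the score share their draws and $q$ is evaluated exactly. The bounds of [1] have leading term proportional to $V_{\tilde w}/S$, where $V_{\tilde w}=\mathbb E\tilde w^2$ satisfies

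$$V/L\le V_{\tilde w}\le V. \tag{3}$$

**Notations.** We write $[z]_\gamma$ for the projection of $z$ onto the centered ball of radius $\gamma$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Methods

We first weaken the overlap condition (Section 3.1) and reduce the problem to bounded residuals (Section 3.2). We then construct the inner estimator (Section 3.3) and state the main result (Section 3.4).

### 3.1 Measuring Overlap: A Condition That Finite Buffers Can Meet

Define

$$V_S=\mathbb E[W\min(W,S)],\qquad \kappa=\mathbb E\sqrt{\mathbb E[W^2\mid x]}=\int\sqrt{(\pi^2*\varphi)(x)}\,dx .$$

The quantity $\kappa$ does not depend on the buffer.

**Proposition 1.** *We have $\max(V_S,\kappa^2)\le V$, and $V_S/S\to0$ as $S\to\infty$. If $\pi(y)(1+\|y\|)^{d+1}$ is bounded, then $\kappa<\infty$. If $p_0^{\mathcal B}$ has finite support, then $V=\infty$.*

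The proof is in Appendix B.1. By (3), a finite buffer also makes $V_{\tilde w}$ infinite for every $L$. We therefore work with $V_S$ and $\kappa$.

### 3.2 Dispensing with Gradients: A Bounded Residual for Any Energy

Define $F:\mathbb R^d\to[0,2]$ by

$$F(z)=\begin{cases}\|z\|^2,&\|z\|\le1,\\ 2-(2-\|z\|)_+^2,&\|z\|>1.\end{cases}$$

Both $F$ and $\nabla F$ are 2-Lipschitz. For any $b>0$, let

$$L_b=b^2\,\mathbb E_{p_t}F\big((s-\nabla\log p_t)/b\big).$$

Under (1), $L_b=L^*$. Without (1), $L_b$ is a version of the loss in which large errors are saturated.

Fix a batch size $S$ and a parameter $\lambda\in[1,S]$. We use one of two choices:

- **(a) Any energy.** Take $g=(y-x)/\sigma^2$ and $\gamma=\big(\sqrt d+\sqrt{2\log(S/\lambda)}\big)/\sigma$.
- **(b) A $C^1$ energy with $\|\nabla E\|\le G$.** Take $g=-\nabla E(y)$ and $\gamma=G$. An evaluation then returns both $E$ and $\nabla E$.

The residual of a draw is

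$$r=\frac{[s(x)]_{\gamma+2b}-[g]_\gamma}{b},\qquad \|r\|\le k:=2+\frac{2\gamma}b. \tag{4}$$

### 3.3 Removing the Inner Bias: Doubling Steered by the Weights

Fix $x$, and let $(W_i,r_i)_{i\ge1}$ be independent draws at $x$. In this subsection expectations are conditional on $x$. Put

$$w=\mathbb EW_1,\qquad v=\mathbb EW_1^2,\qquad \mu=\mathbb E[W_1r_1]/w.$$

For an index set $I$, let

$$\Sigma_I=\sum_{i\in I}W_i,\qquad Q_I=\sum_{i\in I}W_i^2,\qquad \mu_I=\frac{\sum_{i\in I}W_ir_i}{\Sigma_I},\qquad \Phi_I=\Sigma_IF(\mu_I).$$

The letter $m$ always denotes a power of two, and as a subscript it stands for $I=\{1,\dots,m\}$. The *dyadic blocks* of this set are the set itself and all sets obtained by repeated halving, down to singletons. Define

$$H_m=\sum_{I\text{ dyadic block}}|I|^2\frac{Q_I}{\Sigma_I},\qquad \Lambda_m=k^{1/4}Q_m^{3/8}H_m^{1/4}+\frac{\sqrt m\,\Sigma_m}{k}. \tag{5}$$

Then $W_1\le\Lambda_1\le\Lambda_2\le\Lambda_4\le\cdots$ and $\Lambda_m\to\infty$. For $m\ge2$, with first half $I'$ and second half $I''$, put $D_m=\Phi_m-\Phi_{I'}-\Phi_{I''}$.

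A *run* starts from $(W_1,r_1)$ and draws one independent $U\sim{\rm Unif}(0,1)$. It doubles its sample size $m$ as long as $U\Lambda_m\le W_1$. Its output and its number of additional draws are

$$Y=F(r_1)+\sum_{m\ge2}\mathbf 1\{U\Lambda_{m/2}\le W_1\}\frac{\Lambda_{m/2}D_m}{Q_m},\qquad N=\sum_{m\ge1}m\,\mathbf 1\{U\Lambda_m\le W_1\}. \tag{6}$$

Both are unchanged when all weights are multiplied by a constant, so $Z$ is not needed.

**Proposition 2.** *If $v<\infty$, then*

$$\mathbb E[W_1Y]=wF(\mu),\qquad \mathbb E\big[|Y|\bigm|W_1,r_1\big]\le42k,$$

$$\mathbb E[W_1N]\le C\sqrt v,\qquad \mathbb E[W_1Y^2]\le Ck^2\sqrt v .$$

The proof is in Appendix B.2. Its bounds on the work and second moment of each level decay geometrically on both sides of the unknown sample size $k^2v/w^2$. As a result, the relative variance $v/w^2$ does not appear in the conclusion.

### 3.4 The Estimator and Its Error

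Draw $S$ independent pairs $(x^{(i)},y^{(i)})$ with weights $W^{(i)}$. Given these, perform $R=\lceil S/\sqrt\lambda\rceil$ independent runs. Each run starts from a pair selected with probability $\bar w_i=W^{(i)}/\sum_jW^{(j)}$ and makes fresh draws at its point $x^{(i)}$.

Let $\tilde J$ be the average output. If the runs request more than $S^2/\lambda$ additional draws in total, stop and set $\hat J=0$. Otherwise let $\hat J$ be the projection of $\tilde J$ onto $[-1,3]$. The estimator is $\hat L=b^2\hat J$.

**Proposition 3 (main result).** *Assume $\kappa<\infty$, and put $\bar V=\max(\lambda,V_S,\kappa^2)$. For either choice (a) or (b), every measurable model $s$ and every $b>0$, the estimator uses at most $CS\bar V/\lambda$ energy evaluations in expectation, and*

$$|\mathbb E\hat L-L_b|\le C(b+\gamma)^2\frac{\bar V}S,\qquad \mathbb E(\hat L-L_b)^2\le Cb^2(b+\gamma)^2\frac{\bar V}S .$$

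*In particular, suppose that (1) holds, $V\le\lambda$ and $n\ge C\lambda$. With at most $n$ expected evaluations, choice (a) gives*

$$\mathbb E(\hat L-L^*)^2\le Cb^2\Big(b^2+\frac{d+\log(n/\lambda)}{\sigma^2}\Big)\frac\lambda n, \tag{7}$$

*and choice (b) gives*

$$|\mathbb E\hat L-L^*|\le C(b+G)^2\frac\lambda n,\qquad \mathbb E(\hat L-L^*)^2\le Cb^2(b+G)^2\frac\lambda n. \tag{8}$$

The proof is in Appendix B.3. Of the four assumptions in [1], bound (7) keeps only the model error bound A2 and the weight moment condition A3. At the budget $n=SL$ of [1], inequality (3) gives $V/n\le V_{\tilde w}/S$. With $\lambda=V$, the bounds (8) are thus at most a multiple of their leading term, and all their terms in $L$ are gone.

**Practical Considerations.** The model is evaluated only at the $R$ selected points. Knowledge of $V$ is needed only for the optimal dependence on $V$: for fixed finite $V$, the choice $\lambda=1$ gives the same rates in $n$. For a finite buffer and $\kappa<\infty$, the choice $\lambda=\max(1,V_S,\kappa^2)$ is admissible for large $S$. It costs $O(S)$, and both errors tend to zero by Proposition 1. Appendix A lists the procedure.

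## 4 Related Works

The closest work is [1], which combines the score estimator of [2] with the importance sampling bounds of Agapiou et al. [4]. Lemma 1 below is a truncated version of those bounds. Errors from estimating the proposal, which we do not treat, are studied in [17].

The loss is a nested expectation. For smooth outer functions, plug-in estimators reach MSE $O(n^{-2/3})$ [7]. The antithetic differences $D_m$ and their random truncation come from multilevel Monte Carlo [8, 9, 10]. They were applied to ratios of importance sampling averages by Shi and Cornish [11] and Goda et al. [12]. Deligiannidis et al. [13] analyze the removal of the same bias by coupling.

These guarantees involve moments of the inner weight divided by its conditional mean. For example, [12, Theorem 3.1] assumes such a moment of order greater than two. For one fixed energy with bounded gradient these moments are finite, so the exponent of $n$ in (8) is not itself new. They are not controlled by $V$, however, because $V$ sees $v/w^2$ only after multiplication by $w^2$. The dependence on $V$ alone in (7) and (8), with absolute constants, is new to our knowledge, as are the rule (5)–(6) and the logarithmic lower bound below.

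Data-dependent inner sample sizes appear in [14, 15], and selection in proportion to weights is importance resampling [18]. Mathé and Novak [16] prove query lower bounds for ordinary integrals against bounded unnormalized densities. Our lower bounds use the same classical device of hiding mass in an unqueried cell.

## 5 Lower Bounds

### 5.1 Results for All Algorithms

Fix $d,\sigma,b,\lambda$. Consider all instances $(E,p_0^{\mathcal B},s)$ that satisfy (1) and $V\le\lambda$. An algorithm knows everything except $E$. It may query $E$, together with any derivatives that exist, at adaptively and randomly chosen points. Let $\mathcal R_n$ be the infimum of the worst-case MSE for $L^*$ over algorithms that make at most $n$ expected queries on each instance.

**Proposition 4.** *Let $\lambda\ge50$, and let $n$ be an integer.*

*(a) If $n\ge C\lambda(1+(\sigma b)^{-4})$, then, even over $C^\infty$ energies,*

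$$\mathcal R_n\ge c\,b^2\Big(b^2+\frac{\log(n/\lambda)}{\sigma^2}\Big)\frac\lambda n .$$

*(b) Let $n\ge\lambda$ and $G>0$. Over energies that are bounded below and have a Lipschitz gradient of norm at most $G$, the minimax MSE is at least $cb^4\lambda/n$.*

The proof is in Appendix B.4. Combining (a) with (7) gives, up to absolute constants,

$$\boxed{\ \mathcal R_n\asymp b^2\Big(b^2+\frac{\log(n/\lambda)}{\sigma^2}\Big)\frac\lambda n\quad\text{for }\lambda\ge50,\ \ n\ge C\lambda\big(e^d+(\sigma b)^{-4}\big).\ }$$

The logarithm comes from a mode of mass $\delta\asymp\sqrt{\lambda/n}$ hidden in the tail of another mode, where the score has size $\sqrt{\log(1/\delta)}/\sigma$. Part (b) shows that the MSE in (8) is optimal in $n$ and $\lambda$, and in all parameters when $G\le b$.

### 5.2 Results for the Existing Estimator

A sharper analysis of $L_{\rm SNIS}$ could not give (8).

**Proposition 5.** *For all $S,L\ge1$, there are a noise level and a one-dimensional instance with $b=G=1$ and $V\le C$ such that*

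$$\mathbb E(L_{\rm SNIS}-L^*)^2\ge c/\sqrt{SL}.$$

The proof is in Appendix B.5. On all such instances, (8) gives MSE at most $C/n$.

## 6 Conclusions and Limitations

We have determined the large-budget minimax rate for estimating the score matching loss from energy evaluations, assuming only a bounded model error and a second moment of the weights. The rate in $n$ is $(\log n)/n$ for general energies and $1/n$ for energies with bounded gradient.

Our budget holds in expectation, and the constants are not optimized. We have not shown that the term $d$ in (7) is necessary when $\log(n/\lambda)<d$, and $V$ itself can be exponentially large in $d$. The results concern the value of the loss, as does Proposition 3 of [1]. We do not analyze training dynamics, and we report no experiments.

## References

[1] C. Wang, X. Zhang, K. Cui, W. Zhao, Y. Guan, T. Yu. Importance weighted score matching for diffusion samplers with enhanced mode coverage. arXiv:2505.19431, 2025.

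[2] T. Akhound-Sadegh et al. Iterated denoising energy matching for sampling from Boltzmann densities. ICML, 2024.

[3] Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. NeurIPS, 2021.

[4] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 2017.

[5] P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.

[6] V. De Bortoli, M. Hutchinson, P. Wirnsberger, A. Doucet. Target score matching. arXiv:2402.08667.

[7] T. Rainforth, R. Cornish, H. Yang, A. Warrington, F. Wood. On nesting Monte Carlo estimators. ICML, 2018.

[8] K. Bujok, B. Hambly, C. Reisinger. Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. *Methodology and Computing in Applied Probability*, 2015.

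[9] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[10] J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.

[11] Y. Shi, R. Cornish. On multilevel Monte Carlo unbiased gradient estimation for deep latent variable models. AISTATS, 2021.

[12] T. Goda, T. Hironaka, W. Kitade, A. Foster. Unbiased MLMC stochastic gradient-based optimization of Bayesian experimental designs. arXiv:2005.08414.

[13] G. Deligiannidis, P. E. Jacob, E. M. Khribch, G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

[14] M. B. Giles, A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. arXiv:1802.05016.

[15] Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

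[16] P. Mathé, E. Novak. Simple Monte Carlo and the Metropolis algorithm. *Journal of Complexity*, 2007.

[17] C. Aeckerle-Willems, I. Klebanov, S. Weissmann. Error bounds for importance sampling with estimated proposal distributions. arXiv:2605.19989.

[18] D. B. Rubin. Using the SIR algorithm to simulate posterior distributions. *Bayesian Statistics 3*, 1988.

## A Algorithm

**Input:** $E,q,s,b,S,\lambda$, and choice (a) or (b).

1. For $i\le S$, draw $x^{(i)}\sim q$ and $y^{(i)}\sim\mathcal N(x^{(i)},\sigma^2I)$. Compute the weight $e^{-E(y^{(i)})}/q(x^{(i)})$.
2. Repeat $\lceil S/\sqrt\lambda\rceil$ times: select a pair in proportion to its weight, perform a run from it, and record $Y$ from (6).
3. If step 2 would exceed $S^2/\lambda$ evaluations, stop and return 0.
4. Otherwise project the mean output onto $[-1,3]$ and return $b^2$ times the result.

## B Proof Collections

### B.1 Proof of Proposition 1

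Clearly $V_S\le V$, and Jensen's inequality gives $\kappa^2\le V$. Dominated convergence gives $V_S/S=\mathbb E[W\min(1,W/S)]\to0$.

Since $1+\|x\|\le(1+\|y\|)(1+\|x-y\|)$, the decay assumption bounds $(\pi^2*\varphi)(x)$ by a multiple of $(1+\|x\|)^{-2d-2}$. Hence $\kappa<\infty$.

For a buffer supported on finitely many points $z_j$, write

$$V=\int\pi(y)^2\int\frac{\varphi(x-y)}{q(x)}\,dx\,dy .$$

If $y$ is outside their convex hull, the open cone $\{u:\langle u,y-z_j\rangle>0\text{ for all }j\}$ is nonempty. For $u$ in this cone, $x=y+u$ is closer to $y$ than to any $z_j$, so $\varphi(x-y)\ge q(x)$. The inner integral is therefore infinite. Since $\pi>0$ almost everywhere, $V=\infty$. ∎

### B.2 Proof of Proposition 2

We begin with two facts. The permutations generated by swapping the halves of dyadic blocks act transitively on $\{1,\dots,m\}$. They preserve the law of the draws and the values of $Q_m,\Lambda_m,D_m$. Thus, for a function $\Psi$ of these three quantities,

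$$\mathbb E[W_1^2\Psi]=m^{-1}\mathbb E[Q_m\Psi], \tag{9}$$

whenever $\Psi\ge0$ or $Q_m\Psi$ is integrable.

Next, $Q_m/\Sigma_m\le\Sigma_m$. Splitting according to whether $\Sigma_m\ge mw/2$ and using Chebyshev's inequality gives

$$\mathbb E\frac{Q_m}{\Sigma_m}\le\frac{2v}w+\frac{mw}2\cdot\frac{4v}{mw^2}=\frac{4v}w,\qquad\text{and hence}\qquad \mathbb EH_m\le\frac{8m^2v}w. \tag{10}$$

*Bounding the level differences.* Fix $m\ge2$ and omit this subscript. Put

$$T=2\Sigma_{I'}(\mu_{I'}-\mu_m)=-2\Sigma_{I''}(\mu_{I''}-\mu_m),\qquad T_0=\Sigma_{I'}-\Sigma_{I''}.$$

We have $D=\Sigma_{I'}(F(\mu_m)-F(\mu_{I'}))+\Sigma_{I''}(F(\mu_m)-F(\mu_{I''}))$. The range and Lipschitz constant of $F$ give

$$|D|\le2\Sigma,\qquad |D|\le2\|T\|\le8k\Sigma_{I''}. \tag{11}$$

In a Taylor expansion at $\mu_m$ the linear terms cancel. As $\nabla F$ is 2-Lipschitz,

$$|D|\le\frac{\|T\|^2}4\Big(\frac1{\Sigma_{I'}}+\frac1{\Sigma_{I''}}\Big)=\frac{\Sigma\|T\|^2}{\Sigma^2-T_0^2}.$$

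Multiplying out and using $|D|T_0^2\le2\Sigma T_0^2$, we obtain

$$|D|\le\frac{\|T\|^2+2T_0^2}\Sigma=\frac1\Sigma\Big\|\sum_{i\le m/2}(u_i-u_{i+m/2})\Big\|^2,$$

where $u_i=W_i(r_i-\mu_m,\sqrt2)\in\mathbb R^{d+1}$ satisfies $\|u_i\|^2\le6k^2W_i^2$.

Pair draw $i$ with draw $i+m/2$. Let $\mathcal G$ reveal the first pair in order and every other pair without its order. Then $W_1,r_1,\Sigma,Q,\mu_m$ are $\mathcal G$-measurable. Given $\mathcal G$, the last sum consists of fixed vectors with independent fair signs, except that the first sign is fixed. Fixing one sign does not change the law of the norm.

For vectors $a_i$ and independent fair signs $\varepsilon_i$,

$$\mathbb E\Big\|\sum\varepsilon_ia_i\Big\|^2=\sum\|a_i\|^2,\qquad \mathbb E\Big\|\sum\varepsilon_ia_i\Big\|^6\le15\Big(\sum\|a_i\|^2\Big)^3.$$

The second bound is Khintchine's inequality, combined with Minkowski's inequality over coordinates. In our case $\sum\|a_i\|^2\le12k^2Q$. Setting $M=\min(\Sigma,k^2Q/\Sigma)$ and using (11), we conclude that

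$$\mathbb E[|D|\mid\mathcal G]\le12k^2Q/\Sigma,\qquad \mathbb E[|D|^p\mid\mathcal G]\le CM^p\quad(1\le p\le3). \tag{12}$$

*Bounding the conditional mean.* Condition on $(W_1,r_1)$ throughout this step. Integrating out $U$ in (6) gives

$$\mathbb E|Y|\le2+\sum_{m\ge2}\Delta_m,\qquad \Delta_m=\mathbb E[W_1|D_m|/Q_m].$$

Let $\xi_i=\min(1,W_i/W_1)$ and $\eta=\mathbb E\xi_2>0$. Since $W_1W_i/Q_m\le\xi_i$, (11) yields $\Delta_m\le2(1+m\eta)$ and $\Delta_m\le4km\eta$. The inequality $a^\xi\le1-\xi+\xi a$ for $a,\xi\in(0,1]$ gives

$$\mathbb E\frac{W_1}{\Sigma_m}\le\mathbb E\frac1{1+\sum_{i=2}^m\xi_i}=\int_0^1(\mathbb Ea^{\xi_2})^{m-1}da\le\int_0^1(1-\eta+\eta a)^{m-1}da\le\frac1{m\eta}.$$

By (12), $\Delta_m\le12k^2/(m\eta)$. Altogether,

$$\Delta_m\le\begin{cases}4km\eta,&m\eta\le1,\\ 4m\eta,&1<m\eta\le k,\\ 12k^2/(m\eta),&m\eta>k.\end{cases}$$

The three geometric sums are at most $8k$, $8k$ and $24k$. This proves the bound $42k$.

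*Unbiasedness.* We now remove the conditioning on the first draw. The previous step justifies summing term by term. By (9),

$$\mathbb E[W_1Y]=\mathbb E\Phi_1+\sum_{m\ge2}\mathbb E\frac{W_1^2D_m}{Q_m}=\mathbb E\Phi_1+\sum_{m\ge2}\frac{\mathbb ED_m}m=\lim_{m\to\infty}\frac{\mathbb E\Phi_m}m .$$

The limit is $wF(\mu)$, because $\Sigma_m/m\to w$ in $L^1$, $\mu_m\to\mu$ almost surely, and $F$ is bounded and continuous.

*Bounding the work.* Put $z_m=mw^2/(k^2v)$. By (9), $\mathbb E[W_1N]=\sum_m\mathbb E[Q_m/\Lambda_m]$. Since $H_m\ge m^2Q_m/\Sigma_m$,

$$\frac{Q_m}{\Lambda_m}\le m^{-1/2}\min\Big(k^{-1/4}Q_m^{3/8}\Sigma_m^{1/4},\ k\frac{Q_m}{\Sigma_m}\Big).$$

Jensen's inequality and (10) bound its expectation by $\sqrt v\min(z_m^{1/8},4z_m^{-1/2})$. The sum over powers of two is at most $C\sqrt v$.

*Bounding the second moment.* Let $Y_m$ be the term of index $m$ in the sum defining $Y$. Integrating out $U$, and then using $\Lambda_{m/2}\le\Lambda_m$ and (9), gives

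$$\mathbb E[W_1Y_m^2]\le\frac1m\mathbb E\frac{\Lambda_mD^2}Q=\frac{k^{1/4}}m\mathbb E\frac{H^{1/4}D^2}{Q^{5/8}}+\frac1{k\sqrt m}\mathbb E\frac{\Sigma D^2}Q. \tag{13}$$

For the second term, use (12), the bound $\Sigma M^2/Q\le k^2M$, and (10). It is at most

$$Ckm^{-1/2}\min(mw,k^2v/w)=Ck^2\sqrt v\min(z_m^{1/2},z_m^{-1/2}).$$

For the first term, $M\le\Sigma$ and $M^2\le k^2Q$ imply

$$M^{8/3}Q^{-5/6}\le\min\big(k^{8/3}Q^{1/2},\ k^2\Sigma^{2/3}Q^{1/6}\big).$$

Apply Hölder's inequality with exponents $4$ and $4/3$, followed by (10), (12) and Jensen's inequality. The first term in (13) is at most

$$\frac{Ck^{1/4}}m\Big(\frac{m^2v}w\Big)^{1/4}\min\Big(k^2(mv)^{3/8},\ k^{3/2}(mw)^{1/2}(mv)^{1/8}\Big)=Ck^2\sqrt v\min(z_m^{-1/8},z_m^{1/8}).$$

Also $\mathbb E[W_1F(r_1)^2]\le4w\le4\sqrt v$. The square roots of these bounds sum to at most $Ckv^{1/4}$. Minkowski's inequality now gives $\mathbb E[W_1Y^2]\le Ck^2\sqrt v$. ∎

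### B.3 Proof of Proposition 3

**Lemma 1.** *Let $(W_i,f_i)_{i\le S}$ be i.i.d., with $W_i>0$ and $\mathbb EW_i=1$. Put $J=\mathbb E[W_1f_1]$, and assume $|f_i-J|\le B$. Let $\bar W=S^{-1}\sum W_i$, $\hat f=\sum W_if_i/\sum W_i$, and $\varepsilon=\mathbb E[W_1\min(W_1,S)]/S$. Then*

$$\mathbb P(\bar W<1/2)\le4\varepsilon,\qquad \mathbb E(\hat f-J)^2\le5B^2\varepsilon,\qquad |\mathbb E\hat f-J|\le4B\varepsilon .$$

*Proof.* Put $X_i=\min(W_i,S)$, $\alpha=\mathbb EX_1^2/S$ and $\beta=\mathbb E(W_1-X_1)\le1$. Then $\varepsilon=\alpha+\beta$, and the sample mean $\bar X$ satisfies $\mathbb E(\bar X-1)^2\le\alpha+\beta^2\le\varepsilon$. Since $\bar W\ge\bar X$, the first claim follows.

With $h_i=f_i-J$, we have

$$\hat f-J=\frac1S\sum W_ih_i+(1-\bar W)(\hat f-J). \tag{14}$$

Since $|\mathbb E[X_1h_1]|\le B\beta$, we have $\mathbb E(S^{-1}\sum X_ih_i)^2\le B^2\varepsilon$. By (14), the event that all $W_i\le S$ contributes at most $4B^2\varepsilon$ to the MSE. Its complement has probability at most $S\,\mathbb P(W_1>S)\le\alpha$. This proves the second claim.

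The first term in (14) has mean zero. Writing $1-\bar W=(1-\bar X)-(\bar W-\bar X)$ and using Cauchy–Schwarz bounds the bias by $\sqrt5B\varepsilon+B\beta\le4B\varepsilon$. ∎

We now prove the proposition. Let $\mu(x)$ be as in Section 3.3, and put $J=\mathbb E_{p_t}F(\mu(x))\in[0,2]$.

*Bounding the clipping error.* Let $\bar g(x)=\mathbb E[W[g]_\gamma\mid x]/\mathbb E[W\mid x]$. Then $\|\bar g\|\le\gamma$ and $b\mu=[s]_{\gamma+2b}-\bar g$. If $s(x)$ is clipped, both $b\mu$ and $s-\bar g$ have norm at least $2b$. Hence $F(\mu)=F((s-\bar g)/b)$ in all cases. By (2),

$$|b^2J-L_b|\le2b\,\mathbb E_{p_t}\|\bar g-\nabla\log p_t\|\le2b\,\mathbb E[W(\|g\|-\gamma)_+].$$

This is zero in case (b). In case (a), $\sigma g$ is standard Gaussian under the weighted law, so its norm exceeds $\sqrt d+u$ with probability at most $e^{-u^2/2}$. Integrating this tail and using $\gamma\ge1/\sigma$ gives

$$|b^2J-L_b|\le3b\gamma\lambda/S. \tag{15}$$

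*Bounding the first-stage error.* Let $f_i$ be the expected output of a run, given that it starts from pair $i$. Proposition 2 and (2) give $\mathbb E[W^{(i)}f_i]=J$ and $|f_i-J|\le44k$. Let $\Omega$ be the event that the mean first-stage weight is at least $1/2$. Lemma 1, applied to $\hat f=\sum\bar w_if_i$, gives

$$\mathbb P(\Omega^c)\le\frac{4\bar V}S,\qquad \mathbb E(\hat f-J)^2\le\frac{Ck^2\bar V}S,\qquad \big|\mathbb E[\mathbf 1_\Omega(\hat f-J)]\big|\le\frac{Ck\bar V}S. \tag{16}$$

*Bounding the error and work of the runs.* For the analysis, let all runs finish, and let $N_{\rm tot}$ be their total work. Given the first stage, the runs are independent and have mean $\hat f$. On $\Omega$ we have $\bar w_i\le2W^{(i)}/S$. Proposition 2 and the identity $\mathbb E\sqrt{v(x)}=\kappa$ therefore give

$$\mathbb E[\mathbf 1_\Omega N_{\rm tot}]\le CR\kappa\le\frac{CS\kappa}{\sqrt\lambda},\qquad \mathbb E[\mathbf 1_\Omega(\tilde J-\hat f)^2]\le\frac{Ck^2\kappa}R\le\frac{Ck^2\bar V}S. \tag{17}$$

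Here we used $\kappa\sqrt\lambda\le\bar V$. For the stopping event $A=\{N_{\rm tot}>S^2/\lambda\}$, Markov's inequality and (16) give $\mathbb P(A\cup\Omega^c)\le C\bar V/S$. The expected number of evaluations actually made is at most

$$S+\frac{CS\kappa}{\sqrt\lambda}+\frac{S^2}\lambda\mathbb P(\Omega^c)\le\frac{CS\bar V}\lambda .$$

*Mean squared error and bias.* Let $J'$ be the projection of $\tilde J$ onto $[-1,3]$. Then $|J'-J|\le|\tilde J-J|$, and $\hat J=J'$ outside $A$. By (16) and (17),

$$\mathbb E(\hat J-J)^2\le\mathbb E[\mathbf 1_\Omega(\tilde J-J)^2]+9\,\mathbb P(A\cup\Omega^c)\le Ck^2\bar V/S .$$

The projection changes $\tilde J$ only when $|\tilde J-J|\ge1$, so $|J'-\tilde J|\le(\tilde J-J)^2$. Since $\Omega$ depends only on the first stage,

$$|\mathbb E\hat J-J|\le\big|\mathbb E[\mathbf 1_\Omega(\hat f-J)]\big|+\mathbb E[\mathbf 1_\Omega(\tilde J-J)^2]+C\,\mathbb P(A\cup\Omega^c)\le Ck^2\bar V/S .$$

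Multiply these bounds by $b^4$ and $b^2$ respectively, use $bk=2(b+\gamma)$, and combine with (15). This proves the general statement. If $V\le\lambda$, then $\bar V=\lambda$, and taking $S=\lfloor cn\rfloor$ gives (7) and (8). ∎

### B.4 Proof of Proposition 4

Put $\delta=\sqrt{\lambda/n}/30$. In each part we build admissible energies $E_0,E_1,\dots,E_{2n}$ with a common buffer and model. Each $E_i-E_0$ is supported in its own open cell, and the cells are disjoint.

Under $E_0$, some cell $i$ is queried with probability at most $1/2$. Run the algorithm on $E_0$ and $E_i$ with the same random seed. The outputs agree with probability at least $1/2$. If $|L_i^*-L_0^*|\ge\Delta$, the two MSEs sum to at least $\Delta^2/4$. It therefore suffices to find a suitable gap $\Delta$ valid for all $i$.

*Part (a): construction.* By rescaling, assume $\sigma=1$. First let $d=1$. Put $\tau=\sqrt{\log(1/\delta)}$. The condition on $n$ ensures $\tau\ge4$ and $\sqrt\delta\le b/2$.

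Divide $(0,1)$ into $2n$ equal cells. Let $\beta_i\le4n$ be a smooth density compactly supported in cell $i$. Set

$$e^{-E_0}=\pi_0=\mathcal N(\tau,1),\qquad e^{-E_i}=\pi_0+\delta\beta_i,\qquad p_0^{\mathcal B}=\tfrac12\mathcal N(\tau,1)+\tfrac12\mathcal N(0,1).$$

Write $p=\pi_0*\varphi=\mathcal N(\tau,2)$, and take $s=(\log p)'+\frac b2\mathbf 1\{x\le1\}$.

*Part (a): admissibility.* Completing the square gives

$$\frac{\varphi(x-y)}{\mathcal N(x;a,2)}=\sqrt2\,e^{(a-y)^2/2}e^{-(x-2y+a)^2/4}. \tag{18}$$

For $a=0$ and $y\in[0,1]$, the integral of (18) in $x$ is below 9. For a univariate Gaussian density $\nu$ of variance $u$, direct integration gives

$$\int\frac{\nu^2*\varphi}{\nu*\varphi}=1+\frac1u. \tag{19}$$

Each normalized target has square at most $2\pi_0^2+2\delta^2\beta_i^2$. Bounding $q$ below by each of its two components gives $V\le8+144\delta^2n$.

Fix $i$, and put $\psi=\beta_i*\varphi$ and $h=\psi/p$. The smoothed target is $p(1+\delta h)/(1+\delta)$. By (18) with $a=\tau$, we have $|h'|\le e^{\tau^2/2}$. Its score thus differs from $(\log p)'$ by

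$$\Big|\frac{\delta h'}{1+\delta h}\Big|\le\sqrt\delta\le\frac b2,$$

so (1) holds.

For $d>1$, multiply all targets and the buffer by $\mathcal N(0,dI_{d-1})$, and let $s$ be exact in the new coordinates. The losses do not change. By (19), $V$ grows by the factor $(1+1/d)^{d-1}<3$. In every dimension, $V\le24+432\delta^2n\le\lambda$.

*Part (a): the gap.* Expand the square in $L_i^*$ and discard the nonnegative term containing $(h')^2$. This gives

$$\frac{1+\delta}\delta(L_i^*-L_0^*)\ge\frac{b^2}4\int_{-\infty}^1(\psi-p)-b\int_{-\infty}^1ph' .$$

On $(-\infty,1]$, the density $\psi$ has mass at least $1/2$ and $p$ has mass at most $1/4$. Integration by parts gives

$$-\int_{-\infty}^1ph'=-\psi(1)+\int_{-\infty}^1\frac{\tau-x}2\psi(x)\,dx\ge-\frac25+\frac{\tau-1}4\ge\frac\tau{16}.$$

Hence $\Delta=\delta b(b+\tau)/32$ is a valid gap. Since $\tau^2\ge\frac12\log(n/\lambda)$, part (a) follows for $\sigma=1$. For general $\sigma$, replace $b$ by $\sigma b$ and divide the loss by $\sigma^2$.

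*Part (b).* Let $\ell$ be the density proportional to $\exp(-\sqrt{1+\|y\|^2})$, and write $\ell_a(y)=a^{-d}\ell(y/a)$. Divide $\{y_1>0\}$ into $2n$ slabs of equal $\ell$-mass. Choose a smooth density $\beta_i\le8n\ell$, compactly supported in slab $i$, and put $\beta_0=0$. Take

$$e^{-E_i(y)}=(\ell+\delta\beta_i)(y/a),\qquad p_0^{\mathcal B}=\ell_a,\qquad s(x)=\tfrac b2\mathbf 1\{x_1>0\}e_1 .$$

These finitely many energies are bounded below and have Lipschitz gradients. The gradients tend uniformly to zero as $a\to\infty$, and by (2) so do the true scores.

If $\log f$ is $\eta$-Lipschitz, then $(f*\varphi)/f$ lies between $\mathbb Ee^{-\eta\sigma\|\zeta\|}$ and $\mathbb Ee^{\eta\sigma\|\zeta\|}$, where $\zeta\sim\mathcal N(0,I)$. Apply this to the targets, their squares and $\ell_a$. As $a\to\infty$,

$$\limsup V\le\int\frac{(\ell+\delta\beta_i)^2}\ell\le2+16\delta^2n<\lambda,\qquad L_i^*-L_0^*\to\frac{b^2\delta}{8(1+\delta)}\quad(i\ge1).$$

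For large $a$, all the instances are admissible and $\Delta=b^2\delta/10$ is a valid gap. ∎

### B.5 Proof of Proposition 5

Use $\ell$ and $\ell_a$ from Appendix B.4, with $d=1$. Note that $|\ell'|\le\ell$.

*Error from the batch size.* Take $\sigma=1$, $\pi=p_0^{\mathcal B}=\ell_a$ and $s=\frac12\mathbf 1\{x>0\}$. As $a\to\infty$, we have $V\to1$, so the weights tend to 1 in probability. Both $S_L$ and the true score tend uniformly to zero. The bounded variable $L_{\rm SNIS}$ therefore converges in law to ${\rm Bin}(S,\frac12)/(4S)$, and its MSE tends to $1/(64S)$. This proves the claim when $S\le C_1L$, for any fixed absolute $C_1$.

*Error from the inner sample size.* Let $A\ge4/\ell(2)$ be an absolute constant to be chosen. Take $s=0$, $\sigma=AL$, $\epsilon=1/(2\sqrt L)$, and

$$\pi=\epsilon\ell+(1-\epsilon)\ell_\sigma(\cdot-a),\qquad p_0^{\mathcal B}=\tfrac12\ell_\sigma+\tfrac12\ell_\sigma(\cdot-a).$$

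Then $|E'|\le1$, so (1) holds with $b=1$. Since $\log\ell_\sigma$ is $1/\sigma$-Lipschitz,

$$\ell_\sigma*\varphi\ge c\ell_\sigma,\qquad \ell_\sigma^2*\varphi\le C\ell_\sigma^2,\qquad 1/\ell_\sigma(x)\le C\sigma e^{|x|/\sigma}.$$

Also $\int(\ell^2*\varphi)(x)e^{|x|/\sigma}dx\le C$. These bounds give $V\le C(1+\epsilon^2\sigma)\le CA$.

Put $J=\mathbb E[\tilde wS_L^2]$. By symmetry, $J$ is the mean of $S_L^2$ when $y_1\sim\pi$, $x\sim\mathcal N(y_1,\sigma^2)$, and $y_2,\dots,y_L$ are independent draws from $\mathcal N(x,\sigma^2)$. With probability $\epsilon$, the point $y_1$ comes from the component $\ell$. In that case, as $a\to\infty$,

$$S_L\to\frac{\sum_i\ell'(y_i)}{\sum_i\ell(y_i)} .$$

Given $x$ and $y_1$, the sum $\sum_{i\ge2}\ell(y_i)$ has mean at most $L/\sigma=1/A$. Suppose $1\le|y_1|\le2$. By Markov's inequality, this sum is at most $\ell(y_1)/2$ with probability at least $1/2$. Since $|\ell'(y_1)|\ge\ell(y_1)/\sqrt2$, the limiting ratio then exceeds $1/8$ in absolute value. Hence $J\ge c_1\epsilon$ for large $a$, where $c_1>0$ does not depend on $A$.

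Jensen's inequality and (2), with $g=(y-x)/\sigma^2$, give $L^*\le\sigma^{-2}$. Fix $A$ so that this is at most $c_1\epsilon/2$ for all $L$. By (3) and Lemma 1 with $B=1$,

$$\big(\mathbb E(L_{\rm SNIS}-L^*)^2\big)^{1/2}\ge\frac{c_1\epsilon}2-\sqrt{\frac{5V}S}\ge\frac{c_1\epsilon}4$$

whenever $S\ge C_1L$, for a sufficiently large absolute $C_1\ge1$. In this range the MSE is at least $c/L\ge c/\sqrt{SL}$. ∎
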